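\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Unbiased Gradient Estimates\\ for Stochastic Networks of Unbounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\maketitle

\begin{abstract}
The sample gradient is known to be unbiased for functions built from finitely
many independent continuous random variables by maximum, minimum and addition.
We study networks with countably many variables, of which a simulation run
reads a random number $N$. For arbitrary continuous distributions, we obtain
conditions on $N$, imposed at one parameter value only, under which the sample
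gradient is integrable and unbiased. For identically distributed variables
that increase with a scalar parameter, the conditions are also necessary for
all networks with the given distribution of $N$ to have this property. If the
performance is bounded, the mean of $N$ may be infinite. The exact condition is
then $EN^{1/2}<\infty$ for the normal location and exponential scale families,
and $EN^{2/3}<\infty$ for the uniform location family.
\end{abstract}

\section{Introduction}

The optimization of a stochastic network commonly relies on gradient estimates
obtained by simulation. One of the cheapest is the estimate of infinitesimal
perturbation analysis (IPA), which differentiates the sample performance along
a single run. To justify it, one has to interchange differentiation and
expectation.

Krivulin \cite{Kriv93} observed that sample performance functions of activity,
reliability and queueing networks are compositions of the operations $\max$,
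$\min$ and $+$. His main result \cite[Theorem~11]{Kriv93} justifies the
interchange for every such composition of finitely many independent continuous
variables. However, the number $N$ of variables used in a run often has no
deterministic bound. This happens when the routing is random, when the graph is
infinite, and when the size of the network is itself random. The estimate may
then be biased at every parameter value, even though almost every run
terminates.

In this paper we remove the finiteness assumption and determine exactly how
large $N$ may be. For general networks the condition is $EN<\infty$. For
networks with bounded performance it is weaker, and it is given by an extremal
problem for a function of one variable. For example, $EN^{2/3}<\infty$ suffices
for every location family with a bounded density, however irregular the
density is. Nothing is assumed about the runs at neighbouring parameter values,
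and the sample performance need not have an integrable Lipschitz constant.

Section~\ref{S-net} describes the networks and their simulation.
Section~\ref{S-est} introduces the estimate and reviews earlier work.
Section~\ref{S-bnd} gives matching upper and lower bounds on the sensitivity of
a network. The main theorem is proved in Section~\ref{S-main}. In
Section~\ref{S-app} we evaluate its condition for standard distributions and
give examples.

\section{Networks of Unbounded Size and Their Simulation}\label{S-net}

We write $\vee$ for maximum, $\wedge$ for minimum, and
$\langle t\rangle=0\vee(1\wedge t)$. Let $\Theta\subset R^{d}$ be open. As in
\cite{Kriv93}, a random function $\tau(\theta)$ belongs to the class
${\cal D}$ if it is differentiable w.p.~1 at each point of $\Theta$, and
$$
|\tau(\theta_{1})-\tau(\theta_{2})|\leq\lambda\|\theta_{1}-\theta_{2}\|
\quad\mbox{w.p.~1}
$$
for all $\theta_{1},\theta_{2}$, where $\lambda$ is an integrable random
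variable. Theorem~11 of \cite{Kriv93} says that if finitely many members of
${\cal D}$ have independent continuous values at each $\theta$, then everything
built from them by $\vee$, $\wedge$ and $+$ belongs to ${\cal D}$.

We consider a sequence of \emph{inputs} $\tau_{1},\tau_{2},\ldots\in{\cal D}$
with values in an interval $I\subset R$ and with Lipschitz constants
$\lambda_{1},\lambda_{2},\ldots$ A random element $\sigma$ collects the
randomness that does not depend on the parameter, such as the graph or the
routing table. We fix $\theta\in\Theta$, put $X_{e}=\tau_{e}(\theta)$, and
assume throughout that
\begin{list}{}{}
\item[(A)] $\sigma$ and the pairs $(\tau_{e}(\cdot),\lambda_{e})$,
$e=1,2,\ldots$, are independent;
\item[(B)] each $X_{e}$ has a continuous distribution function, and
$\Lambda=\sup_{e}E\lambda_{e}<\infty$.
\end{list}

\subsection{Network Functions}

\begin{definition}
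A network function is a measurable function
$\varphi(\sigma,x)\in[-\infty,\infty]$ of $\sigma$ and
$x=(x_{1},x_{2},\ldots)$, $x_{e}\in I$, which is nondecreasing in $x$ and grows
by at most $Kt$ when one coordinate of $x$ grows by $t$. Here $K$ is a finite
constant.
\end{definition}

We usually omit $\sigma$. The sample performance and the performance measure
are
$$
f(\theta)=\varphi(\tau_{1}(\theta),\tau_{2}(\theta),\ldots),\qquad
F(\theta)=Ef(\theta).
$$

By an \emph{expression} we mean a finite composition of $\vee$, $\wedge$ and
$+$ applied to coordinates and real constants. Every expression is a network
function. So are suprema, infima and limits of sequences of network functions
with a common $K$.

In particular, the three classes of \cite{Kriv93} give network functions with
$K=1$, whatever their size. The completion time of an activity network is a
supremum of sums along paths. The lifetime of a reliability network is a
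supremum of minima along paths. In a queueing network, any feasible finite list
of service completions defines an activity network, in which a service waits
for the previous service at its node and for the corresponding arrival in the
list. A departure time is the infimum of the times obtained in this way. Indeed,
the chronological list attains it, and induction along any other list shows
that it yields no earlier times.

\subsection{Simulation Runs}

\begin{definition}
A simulation procedure for $\varphi$ is a finite or countable decision tree,
depending measurably on $\sigma$, whose nodes carry instructions of three
kinds:
\begin{list}{}{}
\item[{\rm (i)}] read a new coordinate of $x$;
\item[{\rm (ii)}] branch on the sign of an affine function of the coordinates
already read;
\item[{\rm (iii)}] stop and return an affine function of these coordinates.
\end{list}
Whenever the procedure stops on $x$, it must return $\varphi(\sigma,x)$.
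\end{definition}

The evaluation of an expression and the event-driven simulation of a queueing
network are both of this form. We assume that the procedure stops w.p.~1 on
$X=(X_{1},X_{2},\ldots)$. Let $e_{1},\ldots,e_{N}$ be the indices it reads, in
order. We call $N$ the \emph{run length}.

Let ${\cal F}_{k}$ be generated by $\sigma$ and the first $k\wedge N$ values
read. The event $\{N\geq k\}$ and the index $e_{k}$ are determined by
${\cal F}_{k-1}$. Given $\sigma$, the event that a prescribed list of indices
is read first depends only on the inputs in that list. Hence, conditionally on
${\cal F}_{k}$, the unread inputs are independent and keep their original
distributions. In particular, for $1\leq m\leq\infty$,
\begin{equation}\label{E-wald}
W_{m}=\sum_{k=1}^{N\wedge m}\lambda_{e_{k}}
\qquad\mbox{satisfies}\qquad
EW_{m}\leq\Lambda E(N\wedge m).
\end{equation}

\section{Estimates of Gradient over a Random Horizon}\label{S-est}

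Let $\gamma_{0}+\sum_{k=1}^{N}\gamma_{k}x_{e_{k}}$ be the affine function
returned on $X$. The IPA estimate is
$$
G=\sum_{k=1}^{N}\gamma_{k}\nabla\tau_{e_{k}}(\theta).
$$
This is the quantity that Algorithms~1--3 of \cite{Kriv93} compute.

\begin{lemma}\label{L-diff}
The function $f$ is differentiable at $\theta$ w.p.~1, with gradient $G$.
\end{lemma}

\begin{proof}
Fix $\sigma$. A nonconstant affine function of independent continuous variables
vanishes with probability zero, and the tree contains countably many tests.
Thus, w.p.~1, each of the finitely many tests made on $X$ is either constant or
nonzero at $X$. The procedure then follows the same branch for all $x$ whose
coordinates $e_{1},\ldots,e_{N}$ are close to those of $X$. Therefore
$f(\theta+h)=\gamma_{0}+\sum_{k}\gamma_{k}\tau_{e_{k}}(\theta+h)$ for all small
$h$.
\end{proof}

A general result of this kind for terminating probabilistic programs is given
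in \cite{MOPW21}. The difficulty lies in passing to expectations. We say that
$G$ is \emph{unbiased} if it is integrable, $F$ is finite near $\theta$ and
differentiable at $\theta$, and $\nabla F(\theta)=EG$.

The usual proofs of unbiasedness \cite{Kriv93,Glas91} apply dominated
convergence, with a bound on the sample derivative over a whole parameter
neighbourhood. Random horizons have also been studied for other estimates. The
likelihood ratio results of Glynn and L'Ecuyer \cite{GlLE95} assume exponential
moments of the horizon, and the measure-valued approach of Heidergott and
V\'azquez-Abad \cite{HeVA06} needs a second moment; see the discussion in
\cite{RhGl17}. Rhee and Glynn \cite{RhGl17} dispense with moments of the
horizon. They use Lyapunov inequalities, one of which must hold on a parameter
neighbourhood, and they require the perturbed transition laws to be absolutely
continuous with respect to the original ones. This excludes, for instance,
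shifts of a uniform distribution. All these conditions are sufficient ones. We
know of no earlier exact condition on the run length for IPA.

Our approach draws on several ideas from other fields. Burkholder and Gundy
\cite{BuGu70} proved Wald's equation for centred summands of finite variance
under $EN^{1/2}<\infty$, and Klass \cite{Klas88} found the best moment condition
for general summands. Our theorem is modelled on that of Klass. O'Donnell and
Servedio \cite{ODSe07} bounded the total influence of a monotone Boolean
function by the square root of the mean number of queries needed to compute it.
The replacement of variables in the order in which a decision tree reads them
is used in \cite{OSSS05}. An extremal problem relating the mean derivative of a
Lipschitz function to its variance appears in the work of Aizenman and Wehr
\cite{AiWe90}. The proofs below do not depend on these results.

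\section{Sensitivity Bounds for the Networks}\label{S-bnd}

Let ${\cal H}$ be the set of nondecreasing functions $a:R\to[0,1]$ with
Lipschitz constant at most $1$.

\begin{definition}
For $n\geq1$ and $\theta+h\in\Theta$, put
$$
s_{h}(n)=n\sup\left\{E|a(\tau_{e}(\theta+h))-a(X_{e})|:\
e\geq1,\ a\in{\cal H},\ \Var a(X_{e})\leq1/n\right\}
$$
and $r_{h}(n)=1\wedge s_{h}(n)$.
\end{definition}

These quantities involve one input at a time and do not depend on the network.
Clearly $s_{h}(n)\leq\Lambda\|h\|n$. Since ${\cal H}$ is closed under
multiplication by numbers in $[0,1]$, the ratio $s_{h}(n)/\sqrt{n}$ is
nondecreasing in $n$. Moreover, if $a\in{\cal H}$ and $V=\Var a(X_{e})$, then
$a/(1\vee\sqrt{nV})$ is admissible in the supremum. Hence
\begin{equation}\label{E-scale}
E|a(\tau_{e}(\theta+h))-a(X_{e})|\leq(1/n+V)\,s_{h}(n).
\end{equation}

The first lemma bounds the effect of the inputs that are read late in the run.

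\begin{lemma}\label{L-up}
Let $0\leq\varphi\leq1$ and $K=1$. For every $h$ and every integer $m\geq1$
there is a random variable $R\geq0$ such that
\begin{equation}\label{E-up}
|f(\theta+h)-f(\theta)|\leq\|h\|W_{m}+R,\qquad
ER\leq30\,E[r_{h}(N);N>m].
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_{e}=X_{e}\vee\tau_{e}(\theta+h)$. Let $Z^{k}$ be the sequence that
agrees with $X$ at the indices $e_{1},\ldots,e_{k\wedge N}$ and with $Y$
elsewhere. Then $\varphi(Z^{k})$ is nonincreasing in $k$. It equals
$\varphi(X)$ for $k\geq N$, since the procedure then reads the same values on
$Z^{k}$ as on $X$. Define
$$
M_{k}=E[\varphi(Z^{k})\mid{\cal F}_{k}],\qquad
\rho_{k}=M_{k-1}-E[M_{k}\mid{\cal F}_{k-1}],\qquad
V_{k}=\Var(M_{k}\mid{\cal F}_{k-1}).
$$
We have $0\leq M_{k}\leq1$ and $\rho_{k}\geq0$. On $\{N<k\}$ we have
$M_{k}=M_{k-1}$ and $\rho_{k}=V_{k}=0$. By telescoping and bounded convergence,
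\begin{equation}\label{E-drift}
\sum_{k>n}E\rho_{k}=E[\varphi(Z^{n})-\varphi(X)]\leq P(N>n).
\end{equation}
Furthermore,
$$
E[M_{k}^{2}\mid{\cal F}_{k-1}]=V_{k}+(M_{k-1}-\rho_{k})^{2}
\geq V_{k}+M_{k-1}^{2}-2\rho_{k}.
$$
Since $M_{l}^{2}-M_{n}^{2}\leq1_{[N>n]}$ for $l>n$, summation gives
\begin{equation}\label{E-var}
\sum_{k>n}EV_{k}\leq3P(N>n).
\end{equation}

We now bound $\rho_{k}$ in terms of $V_{k}$. Condition on ${\cal F}_{k-1}$ and
suppose that $N\geq k$. In $\varphi$, keep the $k-1$ values already read, give
the coordinate $e_{k}$ the value $t$, and integrate each remaining coordinate
$e$ against the distribution of $Y_{e}$. Denote the result by $a_{k}(t)$. This
function of $t\in I$ is nondecreasing, takes values in $[0,1]$, and has
Lipschitz constant at most $1$, so it extends to a member of ${\cal H}$. The
conditional independence of the unread inputs gives
$$
M_{k}=a_{k}(X_{e_{k}}),\qquad
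M_{k-1}=E[a_{k}(Y_{e_{k}})\mid{\cal F}_{k-1}].
$$
Applying (\ref{E-scale}) to $a_{k}$, we obtain
$\rho_{k}\leq(1_{[N\geq k]}/n+V_{k})s_{h}(n)$ for every $n$. Together with
(\ref{E-var}), this yields
\begin{equation}\label{E-block}
\sum_{n<k\leq2n}E\rho_{k}\leq4s_{h}(n)P(N>n).
\end{equation}

Let $n_{j}=2^{j}m$ for $j\geq0$, and let $J$ be the first $j$ with
$s_{h}(n_{j})\geq1$. If there is none, put $J=n_{J}=\infty$. Use
(\ref{E-block}) at $n=n_{j}$ for $j<J$, and (\ref{E-drift}) at $n=n_{J}$. Then
$$
E[\varphi(Z^{m})-\varphi(X)]\leq
E\Bigl[\,4\sum_{j<J,\ n_{j}<N}s_{h}(n_{j})+1_{[N>n_{J}]}\Bigr].
$$
Each term of the inner sum is at least $\sqrt{2}$ times the preceding one, and
the last term is at most $r_{h}(N)$. The sum is therefore at most
$(2+\sqrt{2})r_{h}(N)$. The indicator is at most $r_{h}(N)$, and both vanish
when $N\leq m$. Thus
$$
E[\varphi(Z^{m})-\varphi(X)]\leq15\,E[r_{h}(N);N>m].
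$$

Define $\bar{Z}^{k}$ in the same way from
$\bar{Y}_{e}=X_{e}\wedge\tau_{e}(\theta+h)$. The same argument, applied to the
supermartingale $1-E[\varphi(\bar{Z}^{k})\mid{\cal F}_{k}]$, gives the same
bound for $E[\varphi(X)-\varphi(\bar{Z}^{m})]$. Finally, both $f(\theta)$ and
$f(\theta+h)$ lie between $\varphi(\bar{Y})$ and $\varphi(Y)$, and
$$
\varphi(Y)-\varphi(\bar{Y})\leq
\sum_{k=1}^{N\wedge m}(Y_{e_{k}}-\bar{Y}_{e_{k}})
+\varphi(Z^{m})-\varphi(\bar{Z}^{m}).
$$
As $Y_{e}-\bar{Y}_{e}\leq\lambda_{e}\|h\|$, we may take
$R=\varphi(Z^{m})-\varphi(\bar{Z}^{m})$.
\end{proof}

We say that the inputs form a \emph{monotone family} if $\theta$ is scalar and
the random functions $\tau_{e}(\cdot)$ are identically distributed and
nondecreasing. Location families and scale families of positive variables are
examples. For a monotone family, the sensitivity $r_{h}(n)$ is attained up to a
constant factor.

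\begin{lemma}\label{L-low}
Let the inputs form a monotone family. For every $n$ and $h$ there is an
expression $g$ in $x_{1},\ldots,x_{n}$, with $K=1$ and values in $[0,1]$, such
that
$$
E|g(\tau_{1}(\theta+h),\ldots,\tau_{n}(\theta+h))-g(X_{1},\ldots,X_{n})|
\geq r_{h}(n)/40.
$$
\end{lemma}

\begin{proof}
We may assume that $r=r_{h}(n)>0$. Write
$\Delta(a)=E|a(\tau_{1}(\theta+h))-a(X_{1})|$. By scaling a nearly extremal
function, we find $a\in{\cal H}$ with $n\Var a(X_{1})\leq1$ and
$n\Delta(a)=3r/4$.

The function $a/11$ is a uniform limit of continuous functions with finitely
many pieces of slopes $0$ and $1$. To see this, take a fine finite grid. On each
cell, rise with slope $1$ to the value of $a/11$ at the right end, and then stay
constant. Outside the grid, stay constant. Such a function is an expression of
the form
$$
b(t)=b_{0}\vee\bigvee_{i}\bigl((t-u_{i})\wedge b_{i}\bigr).
$$
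We can therefore choose $b$ so that
$$
0\leq b\leq1/10,\qquad n\Var b(X_{1})\leq1/100,\qquad
r/20\leq n\Delta(b)\leq1/10.
$$
Put
$$
g(x)=\Bigl\langle\frac{1}{2}+\sum_{k=1}^{n}\bigl(b(x_{k})-Eb(X_{1})\bigr)
\Bigr\rangle.
$$

Replace $X_{k}$ by $\tau_{k}(\theta+h)$ for $k=1,\ldots,n$ in turn. All the
resulting changes of $g$ have the same sign. At step $k$, the sum $S$ of the
other $n-1$ centred terms is independent of $\tau_{k}(\cdot)$, and
$$
E|S|\leq(n\Var b(X_{1}))^{1/2}+n\Delta(b)\leq1/5.
$$
Hence $|S|\leq2/5$ with probability at least $1/2$. On this event the
truncation is inactive both before and after the step. Each step thus
contributes at least $\Delta(b)/2$ to the expectation, and the total is at least
$r/40$.
\end{proof}

\section{A Criterion of Unbiased Estimation}\label{S-main}

The two lemmas lead to the following uniform integrability condition on the run
length:
\begin{equation}\label{E-U}
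\lim_{m\to\infty}\ \limsup_{h\to0}\ \frac{E[r_{h}(N);N>m]}{\|h\|}=0.
\end{equation}
It holds whenever $EN<\infty$, since $r_{h}(n)\leq\Lambda\|h\|n$. We can now
state the main result.

\begin{theorem}\label{T-main}
Assume {\rm (A)} and {\rm (B)}. Let $\varphi$ be a network function whose
simulation procedure stops w.p.~1 at $\theta$. Then $G$ is unbiased in each of
the following cases:
\begin{list}{}{}
\item[{\rm (i)}] $E|f(\theta)|<\infty$ and $EN<\infty$;
\item[{\rm (ii)}] $\varphi$ is bounded and {\rm (\ref{E-U})} holds.
\end{list}

Conversely, let the inputs form any monotone family with
$P(\tau_{1}'(\theta)>0)>0$, and let $\nu$ be any distribution on the positive
integers. If $\nu$ has infinite mean, there is a network function with
$E|f(\theta)|<\infty$ and run length distributed as $\nu$ for which $G$ is not
unbiased. If $\nu$ violates {\rm (\ref{E-U})}, there is a bounded one. In both
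cases $\varphi(\sigma,\cdot)$ can be taken to be an expression with $K=1$ for
every $\sigma$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{L-diff},
$$
\varepsilon_{h}=|f(\theta+h)-f(\theta)-h^{\top}G|/\|h\|\longrightarrow0
\quad\mbox{w.p.~1 as }h\to0.
$$
It is enough to show that $G$ is integrable and $E\varepsilon_{h}\to0$.

In case (i), first move all the unread inputs from $\theta$ to $\theta+h$. This
changes neither the run nor the value of $\varphi$. Then move the $N$ inputs
that were read. We obtain
\begin{equation}\label{E-lip}
|f(\theta+h)-f(\theta)|\leq K\|h\|W_{\infty}.
\end{equation}
By (\ref{E-wald}), $W_{\infty}$ is integrable, and dominated convergence
applies.

In case (ii), an affine change of $\varphi$ allows us to assume that
$0\leq\varphi\leq1$ and $K=1$. By (\ref{E-wald}), (\ref{E-up}) and (\ref{E-U}),
the ratio $E|f(\theta+h)-f(\theta)|/\|h\|$ stays bounded as $h\to0$. Fatou's
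lemma along the coordinate directions shows that $G$ is integrable. Next,
(\ref{E-up}) implies
$$
\varepsilon_{h}\leq\bigl(\varepsilon_{h}\wedge(W_{m}+\|G\|)\bigr)+R/\|h\|.
$$
For fixed $m$, the mean of the first term tends to zero by dominated
convergence. Hence
$$
\limsup_{h\to0}E\varepsilon_{h}\leq
30\limsup_{h\to0}E[r_{h}(N);N>m]/\|h\|,
$$
and it remains to let $m\to\infty$.

\emph{Necessity.} Let $\sigma$ have distribution $\nu$, and put
$\varphi(\sigma,x)=g_{\sigma}(x_{1},\ldots,x_{\sigma})$, with expressions
$g_{n}$ chosen below. The procedure reads the first $\sigma$ inputs and
evaluates $g_{\sigma}$, so that $N=\sigma$.

Suppose that $EN=\infty$. Choose $c$ with
$P(\tau_{1}'(\theta)>0,\ c<X_{1}<c+1)>0$, and put $b(t)=\langle t-c\rangle$.
Then $\mu_{h}=Eb(\tau_{1}(\theta+h))-Eb(X_{1})$ is positive for every $h>0$.
Take
$$
g_{n}=0\vee(S_{n}-n^{2/3}),\qquad
S_{n}=\sum_{k=1}^{n}\bigl(b(x_{k})-Eb(X_{1})\bigr).
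$$
Since $g_{n}\leq S_{n}^{4}/n^{2}$ and $ES_{n}^{4}\leq3n^{2}$ at $x=X$, we have
$F(\theta)\leq3$. On the other hand, Jensen's inequality gives
$$
F(\theta+h)\geq E[0\vee(N\mu_{h}-N^{2/3})]=\infty\qquad\mbox{for }h>0.
$$

Now suppose that (\ref{E-U}) fails. The upper limit in (\ref{E-U}) is
nonincreasing in $m$, so it exceeds some $\epsilon>0$ for all $m$. We can then
choose, successively, integers $m_{1}<m_{2}<\cdots$ and numbers $h_{i}\to0$
such that
$$
E[r_{h_{i}}(N);\,m_{i}<N\leq m_{i+1}]>\epsilon|h_{i}|.
$$
For $m_{i}<n\leq m_{i+1}$, let $g_{n}$ be given by Lemma~\ref{L-low} with
$h=h_{i}$. For $n\leq m_{1}$, put $g_{n}=0$. The quotients
$Q_{i}=(f(\theta+h_{i})-f(\theta))/h_{i}$ are nonnegative and satisfy
$$
EQ_{i}\geq E[Q_{i};N\leq m_{i}]+\epsilon/40.
$$
Since $Q_{i}1_{[N\leq m_{i}]}\to G$ w.p.~1, Fatou's lemma gives
$$
\liminf_{i\to\infty}\frac{F(\theta+h_{i})-F(\theta)}{h_{i}}
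\geq EG+\frac{\epsilon}{40}.
$$
Thus either $EG=\infty$, or $EG$ is not the derivative of $F$ at $\theta$.
\end{proof}

For finitely many inputs, $W_{\infty}$ is bounded by the sum of all the
$\lambda_{e}$. Lemma~\ref{L-diff} and (\ref{E-lip}) then need only the
independence of the values $X_{e}$, and they give back Theorem~11 of
\cite{Kriv93}. Note that the converse concerns the class of all networks with a
given distribution of $N$. A particular network may have an unbiased estimate
without satisfying the conditions.

For the families usually met in simulation, (\ref{E-U}) reduces to a moment
condition. Let $v$ be a continuously differentiable function on $R$ with
$|v'|\leq B$. Suppose that, for all $h$ in a neighbourhood of zero,
\begin{equation}\label{E-v}
|\tau_{e}(\theta+h)-X_{e}|\leq\|h\|\,v(X_{e})
\quad\mbox{w.p.~1},\qquad e=1,2,\ldots
\end{equation}
Put $\psi(0)=0$ and
$$
\psi(n)=n\sup\left\{E[a'(X_{e})v(X_{e})]:\
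e\geq1,\ a\in{\cal H}\cap C^{1},\ \Var a(X_{e})\leq1/n\right\}.
$$

\begin{corollary}\label{C-psi}
Assume {\rm (\ref{E-v})}. If $E\psi(N)<\infty$, then {\rm (\ref{E-U})} holds,
and $G$ is unbiased for bounded $\varphi$. If $\theta$ is scalar and
$\tau_{e}'(\theta)=v(X_{e})$ for all $e$, then {\rm (\ref{E-U})} is equivalent
to $E\psi(N)<\infty$.
\end{corollary}

\begin{proof}
For the first statement it suffices to show that
$r_{h}(n)\leq8\|h\|\psi(n)$ for all $n$ and all small $h$. The supremum defining
$s_{h}(n)$ can be restricted to $a\in C^{1}$, by smoothing $a$ and multiplying
it by a factor slightly less than one. Take such an $a$ with
$\Var a(X_{e})\leq1/n$. For $|u|B\leq1/2$, put $a_{u}(t)=a(t+uv(t))$ and
$$
y(u)=E|a_{u}(X_{e})-a(X_{e})|
=\Bigl|\int_{0}^{u}E[a'(X_{e}+wv(X_{e}))v(X_{e})]\,dw\Bigr|.
$$
The function $y$ is continuous, and it is monotone on each side of zero.

If $y(u)\leq1/n$, then $E(a_{u}(X_{e})-a(X_{e}))^{2}\leq1/n$, and hence
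$\Var a_{u}(X_{e})\leq4/n$. Also $a'(t+uv(t))/2\leq a_{u}'(t)\leq3/2$. Thus
$a_{u}/2$ is admissible in the definition of $\psi(n)$, and the integrand at
$w=u$ is at most $4\psi(n)/n$. Integrating until $y$ reaches $1/n$, we get
$$
1\wedge ny(u)\leq4|u|\psi(n).
$$
By (\ref{E-v}) and the monotonicity of $a$,
$$
E|a(\tau_{e}(\theta+h))-a(X_{e})|\leq y(\|h\|)+y(-\|h\|),
$$
and the required bound follows.

Now let $\tau_{e}'(\theta)=v(X_{e})$. Then $\psi(n)\leq\Lambda n$. For fixed $n$
we have $r_{h}(n)=s_{h}(n)$ when $h$ is small, so Fatou's lemma gives
$\liminf_{h\to0}r_{h}(n)/|h|\geq\psi(n)$. By Fatou's lemma again, (\ref{E-U})
implies that $E[\psi(N);N>m]$ is finite for some $m$. Hence $E\psi(N)<\infty$.
\end{proof}

\section{Applications}\label{S-app}

We first find the order of $\psi$. In the next lemma all the $X_{e}$ have the
same distribution function $\Phi$. We write $q=\Phi\wedge(1-\Phi)$ and assume
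that $v(X_{1})$ is positive and integrable.

\begin{lemma}\label{L-psi}
There is $c>0$ such that $c\sqrt{n}\leq\psi(n)\leq nEv(X_{1})$. If $\Phi$ has a
singular component, then $\psi(n)$ is of order $n$. If $\Phi$ has a density $p$
and $pv\leq Cq^{\beta}$ wherever $q>0$, then
\begin{list}{}{}
\item[{\rm (i)}] $\psi(n)=O(n^{1/2})$, provided that $\beta>1/2$;
\item[{\rm (ii)}] $\psi(n)=O(n^{(2-2\beta)/(3-2\beta)})$, provided that
$\beta<1/2$ and $v(X_{1})$ is bounded.
\end{list}
\end{lemma}

\begin{proof}
The general upper bound follows from $a'\leq1$. For the lower bound, use
$a/\sqrt{n}$ with a fixed smooth $a\in{\cal H}$ such that $a'>0$.

If $\Phi$ has a singular component, there is a compact set $A$ of length zero
with $P(X_{1}\in A)>0$. Choose a smooth $a\in{\cal H}$ with $a'=1$ on $A$ and
$a\leq n^{-1/2}$. This gives $\psi(n)\geq nE[v(X_{1});X_{1}\in A]$.

Now assume the bound on the density, and let $0<\eta<1/2$. For $u\in[0,1]$ and
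$w=u\wedge(1-u)$, put $J(u)=w^{\beta}$ if $w\geq\eta$, and
$J(u)=\eta^{\beta-1}w$ otherwise. The variable $\Phi(X_{1})$ is uniform and
$J(0)=J(1)=0$, so $J'(\Phi(X_{1}))$ has mean zero. For admissible $a$,
integration by parts and the Cauchy--Schwarz inequality give
$$
\int a'(t)J(\Phi(t))\,dt=-E[a(X_{1})J'(\Phi(X_{1}))]\leq n^{-1/2}\|J'\|_{2},
$$
where
$$
\|J'\|_{2}^{2}=2\eta^{2\beta-1}+2\beta^{2}\int_{\eta}^{1/2}u^{2\beta-2}\,du.
$$
Using $a'\leq1$ where $q<\eta$, and $pv\leq CJ(\Phi)$ elsewhere, we obtain
$$
\psi(n)\leq nE[v(X_{1});q(X_{1})<\eta]+C\sqrt{n}\,\|J'\|_{2}.
$$
In case (i), let $\eta\to0$. In case (ii), the right side is
$O(n\eta+\sqrt{n}\,\eta^{\beta-1/2})$, and we take $\eta=n^{-1/(3-2\beta)}$.
\end{proof}

A location family $\tau=\xi+\theta$ has $v=1$. A scale family $\tau=\theta\xi$
with $\theta,\xi>0$ and $E\xi<\infty$ has $v(t)=t/\theta$. In both cases
Theorem~\ref{T-main} and Corollary~\ref{C-psi} show that $E\psi(N)<\infty$ is
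necessary and sufficient for unbiasedness in all bounded networks with the given
distribution of $N$. Taking $\beta=0$, we see that $EN^{2/3}<\infty$ suffices
for every location family with a bounded density. The exact conditions for some
particular families are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Distribution of $\xi$ & Parameter & Exact condition\\
\hline
normal & location & $EN^{1/2}<\infty$\\
exponential, or gamma of any shape & scale & $EN^{1/2}<\infty$\\
gamma of shape $\kappa>2$ & location & $EN^{1/2}<\infty$\\
gamma of shape $\kappa<2$ & location & $EN^{2/(\kappa+2)}<\infty$\\
uniform or exponential & location & $EN^{2/3}<\infty$\\
continuous with a singular component & location & $EN<\infty$\\
\hline
\end{tabular}
\end{center}

To verify the table, apply Lemma~\ref{L-psi} with $\beta=3/4$ in the first two
rows, with $\beta=1-1/\kappa$ in the next two, and with $\beta=0$ in the fifth.
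Only the lower bounds in the fourth and fifth rows remain. There we may take
$\xi\geq0$ with $P(\xi\leq\delta)$ of order $\delta^{\kappa}$ as $\delta\to0$,
where $\kappa=1$ in the fifth row. Choose a smooth $a\in{\cal H}$ that has slope
$1$ on $[\theta,\theta+\delta]$ and is constant on $[\theta+2\delta,\infty)$.
Then $\Var a(X_{1})\leq4\delta^{2}P(\xi\leq2\delta)$, so $a$ is admissible when
$\delta$ is a small multiple of $n^{-1/(\kappa+2)}$. Hence
$\psi(n)\geq nP(\xi\leq\delta)$, which is of order $n^{2/(\kappa+2)}$.

Thus a bounded network whose run length has a tail of order $n^{-\alpha}$ can be
handled by IPA for every $\alpha>1/2$ if its inputs form an exponential scale
family. This covers, for instance, activity networks whose completion time is
truncated at a deadline.

For an application of case (i), consider a closed queueing network of
\cite{Kriv93} with finitely many customers and irreducible Markov routing. Let
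$f$ be the $M$th departure time from a given node. Up to that time, no customer
enters this node more than $M+1$ times. The route of each customer is a finite
irreducible Markov chain, so the number $N$ of services started has finite mean.
If the mean service times are uniformly bounded, then $Ef(\theta)<\infty$, as in
(\ref{E-wald}). The estimate is therefore unbiased under (A) and (B), with first
moments only.

The next example shows that case (ii) goes beyond the class ${\cal D}$.

\begin{example}
Let $\tau_{k}=\xi_{k}+\theta$ with standard normal $\xi_{k}$, let $N=\sigma$,
and put $f=\langle\tau_{1}+\cdots+\tau_{N}\rangle$. Suppose that
$EN^{1/2}<\infty$ and $EN=\infty$. Then $G$ is unbiased at every $\theta$. For
any $\epsilon>0$, however, $f$ has slope $N$ somewhere in
$(-\epsilon,\epsilon)$ whenever $|\xi_{1}+\cdots+\xi_{N}|<\epsilon N$. Given
$N=n$, this event has probability tending to one as $n\to\infty$. Hence $f$ has
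no integrable Lipschitz constant on any neighbourhood of zero.
\end{example}

The converse in Theorem~\ref{T-main} allows unbiasedness to fail merely because
$G$ is not integrable. Our last example shows that a stronger failure occurs at
the same exponents $1/2$ and $2/3$: the estimate can be integrable and biased at
every parameter value.

\begin{example}
Let $\Theta=(0,1)$ and $\tau_{k}=\xi_{k}+\theta$, and let $\sigma$ be uniform on
$(0,1)$. We build a network that performs a sequential test of the sign of
$\theta-\sigma$. For standard normal $\xi_{k}$, put
$$
a_{n}(t)=t,\qquad c_{n}=C\sqrt{n\log(n+1)},\qquad\delta_{n}=(2c_{n}+1)/n.
$$
For $\xi_{k}$ uniform on $[0,1]$, put
$$
a_{n}(t)=(0\vee t)\wedge n^{-1/3},\qquad c_{n}=C\log(n+1),\qquad
\delta_{n}=2(2c_{n}+1)n^{-2/3}.
$$
Let $S_{n}(x)=\sum_{k\leq n}(a_{n}(x_{k})-Ea_{n}(\xi_{1}))$. In the uniform case
the summands are bounded by $1$ and $\Var S_{n}(\xi)\leq1$. By the normal tail
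bound or Bernstein's inequality, for large $C$ we have
\begin{equation}\label{E-ex}
\sum_{n\geq1}nP(|S_{n}(\xi)|>c_{n})\leq1/10.
\end{equation}

With $z_{n}=S_{n}(x_{1}-\sigma,\ldots,x_{n}-\sigma)$, define maps of $[0,1]$ into
itself by
$$
U_{n}(y)=\langle z_{n}-c_{n}\rangle\vee
\bigl(\langle z_{n}+c_{n}+1\rangle\wedge y\bigr).
$$
The expressions $U_{1}\circ\cdots\circ U_{n}(0)$ have $K=1$ and are
nondecreasing in $n$. Let $\varphi$ be their limit. We have $U_{n}\equiv1$ if
$z_{n}>c_{n}+1$, and $U_{n}\equiv0$ if $z_{n}<-c_{n}-1$. The procedure can
therefore stop at the first $n$ with $|z_{n}|>c_{n}+1$.

For large $n$, the mean of $\pm S_{n}(\xi\pm\delta_{n})$ is at least $2c_{n}+1$.
In the uniform case this holds because
$P(0<\xi_{1}+u<n^{-1/3})\geq n^{-1/3}/2$ for $|u|\leq\delta_{n}$; in that case
also $\Var S_{n}(\xi\pm\delta_{n})\leq2$. The same tail bounds and the
monotonicity of $S_{n}$ now give, for large $C$,
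$$
P(N>n)\leq P(|\theta-\sigma|<\delta_{n})+O(1/n)=O(\delta_{n}).
$$
So at every $\theta$ the run length has all moments of order less than $1/2$ in
the normal case, and less than $2/3$ in the uniform case.

Let $L$ be the last $n$ with $|S_{n}(\xi)|>c_{n}$, or zero if there is none. By
(\ref{E-ex}), $EL\leq1/10$. Suppose that $\theta>\sigma$. For $n>L$ we have
$z_{n}\geq-c_{n}$, and so $U_{n}(1)=1$. Moreover, w.p.~1 there is an $n>L$ with
$z_{n}>c_{n}+1$, since the probability of this inequality given $\sigma$ tends
to one. Both facts persist under a small change of $\theta$, so that
$f=U_{1}\circ\cdots\circ U_{L}(1)$ near $\theta$. In the same way,
$f=U_{1}\circ\cdots\circ U_{L}(0)$ near $\theta$ if $\theta<\sigma$.

These formulae involve only $L$ inputs, and hence $0\leq G\leq L$. They also
show that $f(\theta)=1_{[\theta>\sigma]}$ w.p.~1 on the event $\{L=0\}$, which is
independent of $\sigma$. Since $f$ is nondecreasing in $\theta$, we conclude
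that
$$
EG\leq\frac{1}{10}\quad\mbox{at every }\theta,\qquad
\frac{F(\theta_{2})-F(\theta_{1})}{\theta_{2}-\theta_{1}}\geq\frac{9}{10}
\quad\mbox{for all }\theta_{1}<\theta_{2}.
$$
\end{example}

\begin{thebibliography}{99}

\bibitem{AiWe90}
M.~Aizenman and J.~Wehr, Rounding effects of quenched randomness on first-order
phase transitions, \emph{Comm. Math. Phys.} 130 (1990), 489--528.

\bibitem{BuGu70}
D.~L. Burkholder and R.~F. Gundy, Extrapolation and interpolation of
quasi-linear operators on martingales, \emph{Acta Math.} 124 (1970), 249--304.

\bibitem{Glas91}
P.~Glasserman, \emph{Gradient Estimation via Perturbation Analysis}, Kluwer,
1991.

\bibitem{GlLE95}
P.~W. Glynn and P.~L'Ecuyer, Likelihood ratio gradient estimation for
stochastic recursions, \emph{Adv. Appl. Probab.} 27 (1995), 1019--1053.

\bibitem{HeVA06}
B.~Heidergott and F.~J. V\'azquez-Abad, Measure-valued differentiation for
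random horizon problems, \emph{Markov Process. Related Fields} 12 (2006),
509--536.

\bibitem{Klas88}
M.~J. Klass, A best possible improvement of Wald's equation,
\emph{Ann. Probab.} 16 (1988), 840--853.

\bibitem{Kriv93}
N.~Krivulin, Unbiased estimates for gradients of stochastic network performance
measures, \emph{Acta Appl. Math.} 33 (1993), 21--43; arXiv:1210.5418.

\bibitem{MOPW21}
C.~Mak, C.-H.~L. Ong, H.~Paquet and D.~Wagner, Densities of almost surely
terminating probabilistic programs are differentiable almost everywhere,
\emph{Proc. ESOP}, 2021; arXiv:2004.03924.

\bibitem{OSSS05}
R.~O'Donnell, M.~Saks, O.~Schramm and R.~A. Servedio, Every decision tree has
an influential variable, \emph{Proc. FOCS}, 2005; arXiv:cs/0508071.

\bibitem{ODSe07}
R.~O'Donnell and R.~A. Servedio, Learning monotone decision trees in polynomial
time, \emph{SIAM J. Comput.} 37 (2007), 827--844.

\bibitem{RhGl17}
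C.-H. Rhee and P.~W. Glynn, Lyapunov conditions for differentiability of Markov
chain expectations: the absolutely continuous case, arXiv:1707.03870.

\end{thebibliography}

\end{document}
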